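# Linear equivalence of nonlinear recurrent neural networks at the optimal order

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a recurrent network of $N$ odd nonlinear units with random couplings, a linear network with the same couplings and independent noise is constructed that reproduces the cross covariances with root-mean-square error $O(N^{-3/2})$. The known linear equivalent has error $O(N^{-1})$. The gain comes from tuning each linear unit to its own site through self-consistent equations, and it makes the error of the whole covariance matrix vanish in Frobenius norm. The couplings may be non-Gaussian, have unequal variances, and have any degree of symmetry. The bound is proved at every coupling strength on finite time windows, and at weak coupling in the stationary state. A solvable example shows that the exponent $3/2$ is optimal, that identical linear units cannot attain it, and that oddness cannot be dropped.

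## I. Introduction

Randomly coupled recurrent networks serve as models of cortical activity and as starting points for training in machine learning. When the number $N$ of units is large, dynamical mean-field theory (DMFT) describes the statistics of any one unit [1]. Population recordings, however, are usually analyzed through the full covariance matrix. Its off-diagonal elements are of order $N^{-1/2}$, depend on the realization of the couplings $J$, and together determine the principal components of the activity. For linear networks this matrix is explicit and its spectrum is known [2].

Shen and Hu [3] conjectured that a nonlinear network has the covariance matrix of a linear one with the same couplings, made of identical units driven by independent noise. Clark [4] derived this *linear equivalence* for i.i.d. couplings from the two-site cavity method of Ref. [5], and Wakhloo [6] derived it diagrammatically. The main result of Ref. [4] is that the root-mean-square (RMS) error is $O(N^{-1})$ off the diagonal and $O(N^{-1/2})$ on it. This is an $O(1)$ error in Frobenius norm, which fixes the limiting eigenvalue density but not individual eigenvalues. The derivation assumes that the large-$N$ limit commutes with the long-time limit and with an infinite Taylor expansion. It leaves open the cases of partially symmetric couplings and multiple cell types.

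We ask how precise a linear description can be. We give each linear unit its own transfer kernel and noise covariance, computed from $J$ by a matching rule of the kind used in adaptive mean-field theories [7, 8]. We prove that both errors then fall by a further factor of $N^{-1/2}$, and that in general no linear network with the same couplings and independent noise does better. The proof exchanges no limits, and it covers symmetric, partially symmetric, and heterogeneous couplings.

At strong coupling, including the chaotic regime, our result holds on time windows of any fixed length. This is the order of limits in which the calculation of Ref. [4] is carried out. We treat the stationary state itself only at weak coupling.

The rest of **Sec. I** defines the model and states the results. **Section II** gives two properties of a one-site cavity expansion. **Section III** deduces linear equivalence in terms of the true cavity quantities, and **Sec. IV** replaces these by the solution of the self-consistent equations. **Section V** proves optimality, and **Sec. VI** discusses related work. The appendices prove the kernel bounds and the two cavity properties.

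### A. Model and dynamics

The activities obey

$$
\phi_i=f[\xi_i+h_i],\qquad h_i=K\sum_{j=1}^N J_{ij}\phi_j. \tag{1}
$$

Time is either continuous, with $(Ky)(t)=\int_{s<t}e^{-(t-s)}y(s)\,ds$, or discrete, with $(Ky)(t)=y(t-1)$. Signals vanish before the initial time, if there is one. We write $h=\mathcal J\phi$, with $\mathcal J=J\otimes K$.

The Sompolinsky–Crisanti–Sommers (SCS) model [1] is the continuous-time case with $f[x](t)=\tanh x(t)$. There, $\xi_i(t)$ is the sum of $e^{-t}x_i(0)$ and the filtered external noise. The external noise may be absent.

Our assumptions are as follows.

- **Units.** The functional $f$ is odd, causal, and smooth, with $|f|\le L$. Its first derivative satisfies $|f'[x](t,ds)|\le LQ(t,ds)$, where $Q$ is a nonnegative causal convolution kernel of mass at most one. Each higher derivative is bounded, uniformly in $x$, by a kernel of bounded mass. In the SCS model, $Q$ is the identity.
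- **Drives.** The $\xi_i$ are i.i.d. centered Gaussian processes, independent of $J$, with continuous paths and variance at most $\sigma^2$.
- **Couplings.** The pairs $(J_{ij},J_{ji})$, $i<j$, are independent of one another and of the diagonal of $J$. For $i\ne j$ and every $p$,

$$
\mathbb E J_{ij}=0,\qquad \mathbb E|J_{ij}|^p\le B_pN^{-p/2}. \tag{2}
$$

The law of a pair may depend on $(i,j)$, and its two entries may be dependent or equal.

We work on the event $\Omega=\{\|J\|_{\rm op}\le\kappa\}$. If the diagonal also obeys Eq. (2), then $\mathbb E\|J\|_{\rm op}$ is bounded in $N$, by Latała's theorem [9] applied to each triangular half. Thus $\Omega$ has probability close to one for large $\kappa$.

We consider two settings. In the *window setting*, time runs over $[0,T]$. In the *stationary setting*, time runs over the whole line, $f$ commutes with time shifts, and $\xi_i$ is stationary. In the latter setting, averages over the drives equal time averages when the drives are ergodic.

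### B. Covariance and response matrices, single-site problem

Brackets denote the average over the drives at fixed $J$. Mean activities vanish by oddness. The covariance and response matrices are

$$
C_{ij}(t,s)=\langle\phi_i(t)\phi_j(s)\rangle,\qquad
S_{ij}(t,ds)=\Big\langle\frac{\delta\phi_i(t)}{\delta\xi_j}(ds)\Big\rangle. \tag{3}
$$

Our kernels are thus functions of some times and measures in others. A product of kernels means composition, and $\top$ transposes both sites and times. Inequalities between measures are inequalities between densities.

A *majorant* is a nonnegative, nonrandom kernel that has uniformly bounded mass and does not depend on $N$ or on the site. For a quantity with no measure argument, it is just a constant. A kernel is *dominated* if a majorant bounds it for all inputs and all $J\in\Omega$. For matrices, this refers to the operator norm.

Set $\|Y\|_p=(\mathbb E\,\mathbf 1_\Omega\langle|Y|^p\rangle)^{1/p}$, where $|Y|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix. We write $Y=O(\epsilon)$ if, for each $p\ge2$, the kernel $\|Y\|_p/\epsilon$ is bounded by a majorant. For matrices we write $O_F$ as a reminder. By the Hölder and Minkowski inequalities, orders multiply under products and compositions, and dominated factors do not change them. The letter $A$ denotes constants independent of $N$.

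An *environment* for one unit consists of a causal feedback kernel $F$ and a covariance function $\Gamma$. It defines the single-site problem

$$
\psi=f[y],\qquad y=\xi+\gamma+F\psi. \tag{4}
$$

Let $\langle\cdot\rangle_\star$ average over $\xi$ and an independent centered Gaussian field $\gamma$ of covariance $\Gamma$. With $\psi'=\delta\psi/\delta\gamma$, define

$$
c=\langle\psi\psi^\top\rangle_\star,\qquad \chi=\langle\psi'\rangle_\star,\qquad U=1+\chi F, \tag{5}
$$

$$
\Sigma=U^{-1}\chi,\qquad D=U^{-1}(c-\chi\Gamma\chi^\top)U^{-\top}. \tag{6}
$$

Gaussian integration by parts gives $\langle\psi\gamma^\top\rangle_\star=\chi\Gamma$. Hence $c-\chi\Gamma\chi^\top$ is the covariance of $\psi-\chi\gamma$ and is bounded by $L^2$. In particular, $D$ is a covariance function.

To interpret Eq. (6), place the linear unit $\bar\psi=\Sigma(\gamma+F\bar\psi)+\zeta$ in the same environment, with independent noise $\zeta$ of covariance $D$. Since $1-\Sigma F=U^{-1}$, its activity is $\chi\gamma+U\zeta$. It therefore has the same response $\chi$ and autocovariance $c$ as the nonlinear unit.

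### C. Site-resolved linear equivalent

Give each site an environment, $\theta=(F_i,\Gamma_i)_{i\le N}$, and collect the resulting kernels into diagonal matrices $\Sigma$ and $D$. The linear network $\bar\phi=\Sigma\mathcal J\bar\phi+\zeta$, with independent noises of covariances $D_i$, has covariance and response matrices

$$
\bar C=MDM^\top,\qquad \bar S=M\Sigma,\qquad M=(I-\Sigma\mathcal J)^{-1}. \tag{7}
$$

This network in turn supplies an environment to each of its units,

$$
F_i^+=(\mathcal JM)_{ii}M_{ii}^{-1},\qquad
\Gamma_i^+=\big[(\mathcal J-F^+)\,\bar C\,(\mathcal J-F^+)^\top\big]_{ii}, \tag{8}
$$

where $F^+=\operatorname{diag}(F_i^+)$. Equations (4)–(8) define a map $\Psi:\theta\mapsto\theta^+$. Evaluating it requires only single-site averages and linear algebra.

Call $\theta$ *admissible* if $|F_i|\le\bar F$ and each $\Gamma_i$ is continuous with $|\Gamma_i|\le\bar\Gamma$. The majorant $\bar F$ and the constant $\bar\Gamma$ are specified in Appendix A. We show there that, for admissible $\theta$, all kernels and inverses above are dominated and $\Psi(\theta)$ is admissible.

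> **Theorem 1 (linear equivalence at order $N^{-3/2}$).** Let $\kappa$ be arbitrary in the window setting. In the stationary setting let $\kappa\le\kappa_0$, where $\kappa_0>0$ depends only on $f$ and $\sigma$.
>
> For every $J\in\Omega$, the map $\Psi$ has a unique admissible fixed point, and iteration from $\theta=0$ converges to it. At this fixed point, for every $p\ge2$,
> $$
> \sup_{t,s}\|C(t,s)-\bar C(t,s)\|_p+\sup_t\int\|S(t,ds)-\bar S(t,ds)\|_p\le A_pN^{-1/2}. \tag{9}
> $$
> The constant depends only on $p,f,\sigma,\kappa$, the constants in Eq. (2), and, in the window setting, $T$.

The norm in Eq. (9) is the unnormalized Frobenius norm. For $\mathcal E=C-\bar C$, the theorem therefore gives

$$
\Big(\frac1{N(N-1)}\sum_{i\ne j}\mathcal E_{ij}^2\Big)^{1/2}=O(N^{-3/2}),\qquad
\Big(\frac1N\sum_i\mathcal E_{ii}^2\Big)^{1/2}=O(N^{-1}). \tag{10}
$$

By Weyl's inequality, every ordered eigenvalue of $C(t,t)$, including the largest, is reproduced to $O(N^{-1/2})$. In the stationary setting, uniqueness makes the fixed point invariant under time shifts, so the linear network is itself stationary.

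Within these settings, Theorem 1 also yields the precision claimed in Ref. [4].

> **Corollary 2.** Suppose in addition that the couplings are i.i.d. with variance $g^2/N$, where $g\le\kappa$; the diagonal may instead be zero. Let $C_\star$ solve the DMFT equation $C_\star=c(0,g^2KC_\star K^\top)$. Give every site the environment $(0,g^2KC_\star K^\top)$, and call the resulting covariance matrix $\bar C_\star$. Then $C-\bar C_\star=O_F(1)$.

In the stationary setting, $\bar C_\star$ is the ansatz of Shen and Hu, with transfer function $\chi K$ and noise spectrum $(1-g^2|\chi K|^2)C_\star$.

## II. The one-site cavity method

Fix a site, label it $0$, and call the other $N-1$ units the reservoir. Let $a=(J_{0k})_{k\neq0}$ and $b=(J_{k0})_{k\neq0}$. Write $\Phi[\xi]$ for the activities of the isolated reservoir as a functional of its drives. Unless an argument is shown, $\Phi$ and its derivatives are evaluated at the actual drives, so they are independent of $(a,b)$.

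With $u=\phi_0$, the reservoir activities in the full network are exactly $\phi_{\rm res}=\Phi[\xi+bKu]$. Define

$$
\gamma=K\,a\cdot\Phi,\qquad V=\Phi'(bK),\qquad W=\Phi''(bK,bK),\qquad \mathcal F=J_{00}K+K\,a\cdot V. \tag{11}
$$

Here $\gamma$ is the cavity field, $V$ and $W$ are the first two responses of the reservoir to $u$, and $\mathcal F$ is the feedback onto site $0$. The *true environment* of the site is $F=\langle\mathcal F\rangle$, $\Gamma=\langle\gamma\gamma^\top\rangle$. We put $\tilde F=\mathcal F-F$. The true environments of all sites form an admissible family $\theta^{\rm c}$ (Appendix A). For symmetric couplings $F$ is of order one, and we do not expand in it.

The proof rests on two properties, established in Appendix C.

> **Property 1 (expansion of the reservoir).** With $V^u=\Phi'[\xi+bKu](bK)$,
> $$
> \phi_{\rm res}=\Phi+Vu+\tfrac12W(u,u)+O(N^{-1}),\qquad V^u=V+W(\cdot,u)+O(N^{-1}). \tag{12}
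> $$
> Moreover, $\gamma$ and $V$ are $O(1)$, $\tilde F$ and $W$ are $O(N^{-1/2})$, and $a\cdot W=O(N^{-1})$.

Call a functional of $\gamma$ *regular* if it is built, by finitely many sums, products, and compositions, from $\gamma$ itself and from functionals that are dominated together with all their derivatives. It may also depend on $J$ and $\xi_0$. Call a quantity *local* if

$$
G=G_0+\sum H_1\tilde FH_2+O(N^{-1}),
$$

where the sum is finite and $G_0,H_1,H_2$ are regular. We call $G_0$ its leading part. Since $\tilde F=O(N^{-1/2})$, products and compositions of local quantities are local, and their leading parts multiply.

> **Property 2 (decoupling).** For local $G$, with $\langle\cdot\rangle_\star$ taken in the true environment,
> $$
> \begin{aligned}
> \langle G\rangle&=\langle G_0\rangle_\star+O(N^{-1}),\\
> \langle G\Phi\rangle&=\int\langle G_0'(ds)\rangle_\star\,\langle\gamma(s)\Phi\rangle+O(N^{-1}),\\
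> \langle GV\rangle&=\langle G_0\rangle_\star\langle V\rangle+O(N^{-1}),\\
> \langle GW\rangle&=O(N^{-1}).
> \end{aligned} \tag{13}
> $$

The last three errors are Euclidean norms over the whole reservoir. Their RMS size per site is thus $N^{-3/2}$.

## III. Derivation of linear equivalence

In this section, $\chi,c,U,\Sigma,D$, and $M$ are evaluated at $\theta^{\rm c}$.

**Quantities at the cavity site.** Taking the scalar product of Eq. (12) with $a$ gives

$$
h_0=\gamma+Fu+\tilde Fu+O(N^{-1}),\qquad
\mathcal F^u:=J_{00}K+K\,a\cdot V^u=F+\tilde F+O(N^{-1}). \tag{14}
$$

Let $y,\psi$ solve Eq. (4) with the actual cavity field and the drive $\xi_0$. For $x_0=\xi_0+h_0$,

$$
x_0-y=F(u-\psi)+\tilde Fu+O(N^{-1}).
$$

We have $|u-\psi|\le LQ|x_0-y|$, and $(1-\bar FLQ)^{-1}$ is a majorant. Hence $x_0-y=O(N^{-1/2})$. A Taylor expansion of $f$ now gives

$$
x_0-y=(1-Ff'[y])^{-1}\tilde F\psi+O(N^{-1}).
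$$

It follows that $u$, $h_0$, and $R=f'[x_0]$ are local, with leading parts $\psi$, $\gamma+F\psi$, and $f'[y]$.

Since $|\mathcal F^u|\le\bar F$ (Appendix A), two applications of the resolvent identity show that $(1-R\mathcal F^u)^{-1}$ is also local. Its leading part is $(1-f'[y]F)^{-1}$. Differentiating Eq. (4) gives $\psi'=(1-f'[y]F)^{-1}f'[y]$, so

$$
\langle(1-f'[y]F)^{-1}f'[y]\rangle_\star=\chi,\qquad \langle(1-f'[y]F)^{-1}\rangle_\star=U. \tag{15}
$$

**Columns of the response matrix.** Along a trajectory, let $\mathcal R=\operatorname{diag}f'[\xi_i+h_i]$ and $\mathcal M=(I-\mathcal R\mathcal J)^{-1}$. Then

$$
S=\langle\mathcal M\mathcal R\rangle,\qquad \langle\mathcal M\rangle=I+S\mathcal J. \tag{16}
$$

By the Schur complement formula, column $0$ of $\mathcal M$ equals $\mathcal M_{00}=(1-R\mathcal F^u)^{-1}$ at site $0$ and $V^u\mathcal M_{00}$ on the reservoir. Let $\ell$ be the column that equals $1$ at site $0$ and $\langle V\rangle$ on the reservoir. Equations (12), (13), and (15) give

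$$
\langle\mathcal M\rangle_{\cdot0}=\ell U+O(N^{-1}),\qquad S_{\cdot0}=\ell U\Sigma+O(N^{-1}). \tag{17}
$$

Let $P$ be the matrix whose $i$th column is $\ell U$, constructed with $i$ as the cavity site. Since $(\mathcal J\ell)_0=F$, we have exactly

$$
(\mathcal JP)_{ii}=F_iP_{ii}. \tag{18}
$$

**Rows of the residual covariance.** As in Refs. [3, 4], we introduce a residual, here $\Delta_0=u-\Sigma h_0$. It is local, with leading part $G_0=\psi-\Sigma(\gamma+F\psi)=U^{-1}(\psi-\chi\gamma)$. Consequently,

$$
\langle G_0'\rangle_\star=0,\qquad \langle G_0\psi^\top\rangle_\star=U^{-1}(c-\chi\Gamma\chi^\top)=DU^\top.
$$

Multiply the expansion of $\phi_{\rm res}$ by $\Delta_0$ and apply Property 2 to each term.

- The term with $\Phi$ is $O(N^{-1})$, because $\langle G_0'\rangle_\star=0$.
- The term with $V$ is $DU^\top\langle V\rangle^\top+O(N^{-1})$.
- The term with $W$ and the remainder are $O(N^{-1})$.

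At site $0$ itself, $\langle\Delta_0u^\top\rangle=DU^\top+O(N^{-1})$. Together,

$$
\langle\Delta_0\phi^\top\rangle=D(\ell U)^\top+O(N^{-1}). \tag{19}
$$

**Error propagation.** Equations (17) and (19) hold at every site with the same majorants. Summing the squared errors over the $N$ sites gives

$$
\langle\mathcal M\rangle=P+O_F(N^{-1/2}),\qquad S=P\Sigma+O_F(N^{-1/2}),
$$

$$
(I-\Sigma\mathcal J)C=DP^\top+O_F(N^{-1/2}).
$$

By Eq. (16), the first two relations imply $P(I-\Sigma\mathcal J)=I+O_F(N^{-1/2})$. Since $M$ is dominated, we conclude that

$$
P-M,\qquad S-M\Sigma,\qquad C-MDM^\top\qquad\text{are all }O_F(N^{-1/2}). \tag{20}
$$

This is the bound of Theorem 1 with $\theta^{\rm c}$ in place of the fixed point.

## IV. Self-consistent equations

**Stability.** For two admissible families with differences $\delta F$ and $\delta\Gamma$, let

$$
d_t=\sup_{t'\le t}\int|\delta F(t',ds)|+\sup_{t',s'\le t}|\delta\Gamma(t',s')|,
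$$

with Euclidean norms over sites. We measure differences of other response and covariance kernels in the same way. For random families, we replace $|\cdot|$ by $\|\cdot\|_p$. The following estimates hold for both versions, because majorants are nonrandom.

The segment joining the two families is admissible. Differentiate $\langle H\rangle_\star$ along it, for $H=\psi(t)\psi(s)$ or $H=\psi'$. The variation of $\Gamma$ contributes $\frac12\iint\langle H''\rangle_\star\,\delta\Gamma$, by Gaussian interpolation. The variation of $F$ contributes terms linear in $\delta F$ with dominated coefficients, since $\delta y=(1-Ff')^{-1}\delta F\,\psi$. By causality, $c$ and $\chi$ therefore change by at most $Ad_t$ up to time $t$.

The other quantities in Eqs. (5)–(7) are sums, products, and inverses of dominated kernels. The resolvent identity and the inequality $\|XYZ\|_F\le\|X\|_{\rm op}\|Y\|_F\|Z\|_{\rm op}$ show that they too change by at most $Ad_t$. This includes $\bar C$ and $\bar S$.

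Equation (8) has the form $F^+=K\hat F$ and $\Gamma^+=K\hat\Gamma K^\top$. Every term of $\hat F$ and $\hat\Gamma$ contains a factor $J$, and taking a diagonal does not increase the Frobenius norm. These two kernels thus change by at most $A\kappa d_t$. Using $d_{\max(s,s')}\le d_s+d_{s'}$ and the monotonicity of $d_t$, we obtain

$$
d_t(\Psi\theta,\Psi\theta')\le A\kappa\int K(t,ds)\,d_s(\theta,\theta'). \tag{21}
$$

On a window, $K$ is nilpotent in discrete time, and $K^n$ has mass at most $T^n/n!$ in continuous time. Hence $\sum_n(A\kappa K)^n$ converges for every $\kappa$. In the stationary setting, $A$ is uniform for $\kappa\le1/(8L)$, and we choose $\kappa_0\le1/(8L)$ with $A\kappa_0\le1/2$.

In both cases a power of $\Psi$ is a contraction of the admissible set, which is complete for $d=\sup_td_t$. This gives the unique fixed point $\bar\theta$ and the convergence of the iteration. Equation (21) also gives, for every admissible $\theta$,

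$$
d(\theta,\bar\theta)\le A\,d(\theta,\Psi\theta). \tag{22}
$$

**Proof of Theorem 1.** We show that $\theta^{\rm c}$ nearly solves the self-consistent equations. By Eq. (18),

$$
(F_i^+-F_i)M_{ii}=\big(\mathcal J(M-P)\big)_{ii}-F_i(M-P)_{ii}.
$$

Equation (20) then gives $F^+-F=O_F(N^{-1/2})$.

Next, $h_0-Fu$ is local with leading part $\gamma$. Property 2 therefore gives

$$
\big[(\mathcal J-F)C(\mathcal J-F)^\top\big]_{ii}=\Gamma_i+O(N^{-1}).
$$

Replace $C$ by $MDM^\top$ and then $F$ by $F^+$. Each replacement costs $O_F(N^{-1/2})$, so $\Gamma^+-\Gamma=O_F(N^{-1/2})$.

By Eq. (22), $d(\theta^{\rm c},\bar\theta)\le A_pN^{-1/2}$ in the $L^p$ version of the distance. Since $\bar C$ and $\bar S$ are Lipschitz in $\theta$, Eq. (9) follows from Eq. (20). $\square$

**Proof of Corollary 2.** The vectors $a$ and $b$ are now independent. The matrices $\langle\Phi'\rangle$ and $\langle\Phi\Phi^\top\rangle$ are dominated (Appendix A), so their Frobenius norms are $O(\sqrt N)$. The moment bound (B3) gives

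$$
F=O(N^{-1/2}),\qquad a^\top\langle\Phi\Phi^\top\rangle a=\frac{g^2}{N}\operatorname{Tr}\langle\Phi\Phi^\top\rangle+O(N^{-1/2}).
$$

Let $q=N^{-1}\operatorname{Tr}C$. Since $\phi_{\rm res}-\Phi=O(1)$ and activities are bounded, $\Gamma_i=g^2KqK^\top+O(N^{-1/2})$ at every site. Property 2 gives $C_{ii}=c(F_i,\Gamma_i)+O(N^{-1})$. Averaging over sites,

$$
q=c(0,g^2KqK^\top)+O(N^{-1/2}).
$$

The map on the right obeys the analogue of Eq. (21). It therefore has a unique fixed point $C_\star$, and $q-C_\star=O(N^{-1/2})$. Each true environment is thus within $O(N^{-1/2})$ of the DMFT environment, so the two families are at distance $O(1)$. Equation (20) and the Lipschitz bound on $\bar C$ finish the proof. $\square$

## V. Optimality of the precision

Take discrete times $\{0,1\}$, standard Gaussian $\xi_i(0)$, $\xi_i(1)=0$, and i.i.d. couplings $J_{ij}\sim\mathcal N(0,1/N)$. Consider all linear networks $\bar\phi=\Sigma\mathcal J\bar\phi+\zeta$ with causal diagonal $\Sigma$ and independent noises. Their kernels may be chosen with full knowledge of $J$ and $C$. Let $\mathrm{err}$ be the Frobenius norm of the off-diagonal part of $C(1,0)-\bar C(1,0)$.

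> **Theorem 3.** There is $\varepsilon>0$ such that the following hold with probability tending to one.
>
> (a) For $f(x)=\sin x$, every linear network has $\mathrm{err}\ge\varepsilon N^{-1/2}$.
>
> (b) For $f(x)=\sin x$, every linear network with identical units has $\mathrm{err}\ge\varepsilon$.
>
> (c) For the even function $f(x)=\cos x-e^{-1/2}$, every linear network has $\mathrm{err}\ge\varepsilon$.

*Proof.* In a linear network, $\bar\phi_j(0)=\zeta_j(0)$. Hence $\bar C_{ij}(1,0)=s_iJ_{ij}d_j$ for $i\ne j$ and some numbers $s_i,d_j$.

In the nonlinear network, the variables $v_j=\phi_j(0)$ are i.i.d., bounded, and centered in all three cases. Let $\varphi$ be their characteristic function and $k_n$ their cumulants. Independence gives

$$
\langle e^{\mathrm ih_i(1)}v_j\rangle=\pi_i\,w(J_{ij}),\qquad \pi_i=\prod_k\varphi(J_{ik}), \tag{23}
$$

where

$$
w(y)=-\mathrm i\,\varphi'(y)/\varphi(y)=\mathrm ik_2y-\tfrac12k_3y^2-\tfrac{\mathrm i}6k_4y^3+\cdots.
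$$

The element $C_{ij}(1,0)$ is the imaginary part of Eq. (23) in (a) and (b), and the real part in (c).

With probability tending to one, uniformly in $i$,

$$
\max_k|J_{ik}|=o(1),\quad \sum_kJ_{ik}^2=1+o(1),\quad \sum_kJ_{ik}^3=o(N^{-1/2}),\quad \sum_kJ_{ik}^4\le4/N.
$$

Thus $|\pi_i|\to e^{-k_2/2}$ and $\arg\pi_i=o(N^{-1/2})$.

Choose $\lfloor N/4\rfloor^2$ disjoint $2\times2$ blocks away from the diagonal. Call a block *good* if its upper-left entry of $\sqrt NJ$ lies in $[5,6]$ and its other three lie in $[1,2]$. With probability tending to one, a fixed positive fraction of the blocks is good. On each good block, the matrix $\bar C_{ij}/(|\pi_i|J_{ij})$ has rank at most one.

(a) Here $k_2=(1-e^{-2})/2>1/3$, so $k_4\le k_2-3k_2^2<0$. On a good block,

$$
C_{ij}/(\pi_iJ_{ij})=k_2-\tfrac16k_4J_{ij}^2+O(N^{-2}).
$$

With indices local to the block, the determinant of this matrix is

$$
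\tfrac16k_2|k_4|\,(J_{11}^2+J_{22}^2-J_{12}^2-J_{21}^2)+O(N^{-2}).
$$

Its distance from the matrices of rank at most one is therefore at least a constant times $N^{-1}$. Each good block contributes at least a constant times $N^{-3}$ to $\mathrm{err}^2$, which proves (a).

(b) Now $\bar C_{ij}=\alpha J_{ij}$, and

$$
\mathrm{err}\ge\Big(\tfrac12\sum_i(k_2\pi_i-\alpha)^2\Big)^{1/2}-AN^{-1/2}.
$$

We have $\log\pi_i=-\frac12k_2\sum_kJ_{ik}^2+O(N^{-1})$, and the rows are independent. By the central limit theorem, a fixed fraction of the $\pi_i$ lies above $e^{-k_2/2}+N^{-1/2}$, and a fixed fraction lies below $e^{-k_2/2}-N^{-1/2}$. The sum is thus bounded below uniformly in $\alpha$.

(c) A direct calculation gives $k_3=-\frac14e^{-1/2}(1-e^{-1})^3(3+e^{-1})\ne0$. On a good block,

$$
C_{ij}/(|\pi_i|J_{ij})=-\tfrac12k_3J_{ij}+o(N^{-1/2}),\qquad J_{11}J_{22}-J_{12}J_{21}\ge1/N.
$$

The distance from rank one is at least a constant times $N^{-1/2}$. Each good block contributes at least a constant times $N^{-2}$ to $\mathrm{err}^2$. $\square$

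## VI. Discussion

**Relation to the ansatz with identical units.** Corollary 2 and Theorem 3(b) show that the precision found by Clark [4] is in general the best available with identical units. Site-dependent kernels also appear in Ref. [4], where they account for nonzero mean inputs, but those kernels become identical under sign-flip symmetry. The heterogeneity used here comes instead from the environments $(F_i,\Gamma_i)$.

Our kernels also differ from the mean gains of the individual sites. For i.i.d. couplings, expanding Eq. (6) in $F_i=O(N^{-1/2})$ gives

$$
\Sigma_i=\langle f'\rangle_\star+\big(\langle f'F_if'\rangle_\star-\langle f'\rangle_\star F_i\langle f'\rangle_\star\big)+O(N^{-1}).
$$

The term in parentheses enters at the same order as the variation of the gains across sites.

**Residual cross covariances.** Theorem 1 implies

$$
(I-\Sigma\mathcal J)C(I-\Sigma\mathcal J)^\top=D+O_F(N^{-1/2}).
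$$

The tuned residuals therefore have cross covariances of RMS size $O(N^{-3/2})$. Any $N^{-1}$ contribution to the usual residuals comes from using one kernel for all sites. Reference [4] reports an unexplained decay exponent near $-1.3$ in the undriven SCS model. A crossover between these two orders is a natural explanation. Those simulations concern stationary chaos, however, so our theorem does not prove it.

**Relation to adaptive mean-field theories.** Matching each nonlinear site to a Gaussian one in a self-consistent cavity is the idea behind the adaptive Thouless–Anderson–Palmer method of Opper and Winther [7] and the DMFT of lattice fermions [8]. In the latter theory, a nonlocal self-energy requires three independent paths between two sites, which suggests the exponent $3/2$. Related approximations for stochastic dynamics appear in Ref. [10]. Our contribution is the proof of the error at this order for recurrent networks, together with its optimality.

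**Related results for spin glasses.** For the zero-field Sherrington–Kirkpatrick model at high temperature, El Alaoui and Gaitonde [11] proved a resolvent identity for the covariance matrix with $O(1)$ Frobenius error. Brennecke, Schertzer, Xu, and Yau [12] proved convergence to the resolvent in operator norm. Both are equilibrium results with a site-independent reaction term.

**Open problems.** We have not proved Eq. (9) uniformly in time at strong coupling, because our majorants grow with $T$ there. Non-Gaussian drives and bounds at individual frequencies also remain open at this order.

## Appendix A. Admissible environments

Let $z=L\kappa QK$. All majorants in this appendix are causal convolutions, so they commute. Define a power series with nonnegative coefficients by

$$
m(z)=\Big(1-\frac{z}{1-2z\,m(z)}\Big)^{-1}. \tag{A1}
$$

Iteration from $m=0$ increases each coefficient and eventually fixes it. At $z=1/8$, the bound $m\le2$ is preserved, since the right side is then at most $4/3$. Thus $m$ and $(1-2zm)^{-1}$ converge at $1/8$.

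These series define majorants in the stationary setting when $L\kappa\le1/8$. They do so on any window for every $\kappa$, by the bounds on $K^n$ in Sec. IV. We set

$$
\bar F=\kappa K\,m(z),\qquad\text{so that}\qquad LQ\bar F=zm.
$$

**The network.** Picard iteration for $h$ gives a unique solution of Eq. (1), and the same holds for the reservoir. The Neumann series gives $\|\Phi'\|_{\rm op}\le LQ/(1-z)$ at every input. Since $|a|,|b|,|J_{00}|\le\kappa$, both $\mathcal F$ and $\mathcal F^u$ are bounded by $\kappa K/(1-z)\le\bar F$. Since $\langle\Phi\rangle=0$, the Gaussian Poincaré inequality gives

$$
\langle(v\cdot\Phi(t))^2\rangle\le A|v|^2\quad\text{for every vector }v. \tag{A2}
$$

In particular, the true $\Gamma$ is bounded by $A\kappa^2$.

**The single-site problem.** Suppose $|F|\le\bar F$. Then Eq. (4) has a unique solution, and $(1-Ff')^{-1}$ is bounded by $(1-zm)^{-1}$. Repeated differentiation shows that all derivatives of $y$ and $\psi$ are dominated. Neumann series give

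$$
|\chi|\le\frac{LQ}{1-zm},\qquad |U^{-1}|\le\frac{1-zm}{1-2zm},\qquad |\Sigma|\le\frac{LQ}{1-2zm}.
$$

The bound following Eq. (6) shows that $D$ is bounded independently of $\Gamma$.

**The linear network.** By Eq. (A1), $\|M\|_{\rm op}\le m$. The same bound holds for the resolvent $\tilde M$ with site $i$ deleted. With $a,b$ the row and column of site $i$, the Schur complement formula gives

$$
F_i^+=J_{ii}K+K\,a^\top\tilde M\Sigma\,b\,K,\qquad M_{ii}^{-1}=1-\Sigma_iF_i^+.
$$

Therefore $|F_i^+|\le\kappa K\big(1+zm/(1-2zm)\big)=\bar F$, and $M_{ii}^{-1}$ is dominated. Also, $|\Gamma_i^+|\le A\kappa^2$, with a constant independent of the $\Gamma_j$.

Let $\bar\Gamma$ be the largest of this bound, the bound on the true $\Gamma$, and $\kappa^2L^2$. All these covariances have the form $K(\cdot)K^\top$ and so are continuous. Hence $\theta^{\rm c}$ is admissible and $\Psi$ preserves admissibility.

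## Appendix B. Tensor estimates

### 1. Derivative tensors

For a tensor $Y$ with at least two site indices, let $\|Y\|_*$ be the largest operator norm obtained by splitting the indices into two nonempty groups. Then $\|Y\|_F\le\sqrt N\|Y\|_*$. For a diagonal tensor, $\|Y\|_*$ is the largest absolute entry. The next lemma is a simple case of the graph bounds of Mingo and Speicher [13].

**Lemma 4.** Contracting one index of $Y_1$ with one index of $Y_2$ gives a tensor of norm at most $\|Y_1\|_*\|Y_2\|_*$.

*Proof.* Split the remaining indices into inputs and outputs. Both groups are nonempty, and both tensors keep an index. Hence one tensor, say $Y_1$, holds an input while the other holds an output. Treat the contracted index as an output of $Y_1$ and an input of $Y_2$. The matrix then factorizes as $(I\otimes Y_2)(Y_1\otimes I)$. $\square$

Let $\tilde J$ denote the reservoir couplings, and let $\nabla$ denote differentiation in the reservoir drives. Each derivative adds one site index. Consider a tensor that depends only on $\tilde J$ and these drives. Call it *tame* if all its derivatives are dominated in $\|\cdot\|_*$ whenever $\|\tilde J\|_{\rm op}\le\kappa$. If the tensor has at least two indices, we require the same of the tensor itself.

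The preactivation $X=\xi+\tilde{\mathcal J}\Phi$ and the activity $\Phi=f[X]$ are tame. Indeed, $X'=(I-\tilde{\mathcal J}f')^{-1}$ is dominated, and $X''=X'\tilde{\mathcal J}f''(X',X')$. By induction, every derivative is a finite sum of trees made from $X'$, $\tilde{\mathcal J}$, and the diagonal tensors $f^{(n)}$. Lemma 4 bounds each tree. Both $X$ and $\Phi$ are odd in the drives, and each derivative reverses parity.

### 2. Gaussian identities

We use two standard facts. Let $c_\xi$ be the covariance of one drive, let $\xi'$ be an independent copy of the reservoir drives, and define

$$
\{Y_1,Y_2\}=\sum_k\iint c_\xi(s,s')\,\nabla_kY_1(ds)\int_0^1d\lambda\,\big\langle\nabla_kY_2\big[\lambda\xi+\sqrt{1-\lambda^2}\,\xi'\big](ds')\big\rangle_{\xi'}.
$$

The covariance identity [14] is

$$
\langle Y_1Y_2\rangle=\langle Y_1\rangle\langle Y_2\rangle+\langle\{Y_1,Y_2\}\rangle. \tag{B1}
$$

For scalar $Y$, the $L^p$ Poincaré inequality [15], together with $|c_\xi|\le\sigma^2$, gives

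$$
\|Y-\langle Y\rangle\|_p\le A_p\sigma\int\|\nabla Y(ds)\|_p. \tag{B2}
$$

The bracket obeys the chain and product rules in its first argument. By Lemma 4, the bracket of two tame tensors is tame. Its parity is the product of their parities.

### 3. Random projections

A *vector probe of degree $n$* is a tame tensor with $n$ indices contracted against $a$ or $b$ and one index left free. A *scalar probe* has no free index. By Lemma 4, an entrywise product $\circ$ of vector probes of positive degree is again a vector probe, and the degrees add.

**Lemma 5.** For $n=1,2,3$, a vector probe of degree $n$ is $O(N^{-(n-1)/2})$. The same bound holds for $B-\langle B\rangle$ when $B$ is a scalar probe of degree $n$. In particular, it holds for $B$ itself if $B$ is odd.

*Proof.* The gradient of a scalar probe is a vector probe of the same degree. By Eq. (B2), it therefore suffices to treat vector probes.

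Condition on the drives and on $\tilde J$, with $\|\tilde J\|_{\rm op}\le\kappa$, and drop the indicator of $\Omega$. After division by its majorant, the tensor $Y$ is fixed and has $\|Y\|_*\le1$. The pairs $(a_k,b_k)$ remain independent.

For centered functions $w_k^{(j)}$ of $(a_k,b_k)$ and any vector coefficients $Z$,

$$
\Big\|\sum_{k_1,\dots,k_r\ \rm distinct}Z_{k_1\dots k_r}w^{(1)}_{k_1}\cdots w^{(r)}_{k_r}\Big\|_{L^p}\le A_p\|Z\|_F\prod_j\max_k\|w_k^{(j)}\|_{L^p}. \tag{B3}
$$

To see this, split the sum according to the order of the indices. Then apply $r$ times the Burkholder inequality $\|\sum_kd_k\|_{L^p}^2\le A_p\sum_k\|d_k\|_{L^p}^2$ for Hilbert-valued martingale differences [16].

Now split the probe according to which contracted indices coincide. Write each product of couplings at a common index as its mean plus a centered variable. By Eq. (B3), the terms with no mean are $O(\sqrt N\,N^{-n/2})$, as required. Two kinds of terms remain.

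- All $n\ge2$ indices coincide and the mean $\nu_k$ is taken. Then $|\nu_k|\le AN^{-n/2}$, and the term has norm at most $\|Y\|_*|\nu|\le AN^{-(n-1)/2}$.
- We have $n=3$, exactly two indices coincide, and their mean $\nu_k=O(N^{-1})$ is taken. The remaining coupling has coefficients $Z_l=\sum_k\nu_kY_{kkl\cdot}-\nu_lY_{lll\cdot}$. These satisfy $\|Z\|_F\le|\nu|+\max_k|\nu_k|\,\|Y\|_F\le AN^{-1/2}$. Equation (B3) bounds the term by $A_pN^{-1}$. $\square$

## Appendix C. Proofs of the cavity properties

### 1. Expansion of the reservoir (Property 1)

The vectors $V$ and $W$ are probes of degrees one and two. The scalars $\gamma$ and $a\cdot W$ are odd probes of degrees one and three. The kernel $\tilde F$ is a centered scalar probe of degree two. Lemma 5 gives the stated sizes of all five.

The function $u$ depends on $a$ and $b$, so Lemma 5 cannot be applied to derivatives at a shifted drive. We instead construct an approximate solution, using only $|u|\le L$.

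Put $Z_1=X'(bK)$ and $Z_2=X''(bK,bK)$. With derivatives of $f$ evaluated at $X$,

$$
V=f'Z_1,\qquad W=f'Z_2+f''(Z_1,Z_1),\qquad Z_1=bK+\tilde{\mathcal J}V,\qquad Z_2=\tilde{\mathcal J}W.
$$

Let $\delta_1=Z_1u$, $\delta_2=Z_2(u,u)$, and $\hat X=X+\delta_1+\frac12\delta_2$. Taylor's theorem at each site gives

$$
f[\hat X]=\Phi+Vu+\tfrac12W(u,u)+r.
$$

Here $|r|$ is bounded by integrals against majorants of

$$
|\delta_1\circ\delta_1\circ\delta_1|,\qquad |\delta_1\circ\delta_2|,\qquad |\delta_2\circ\delta_2|,
$$

whose factors may be taken at different times. Since $|u|\le L$, the first two are controlled by the degree-three probes $Z_1\circ Z_1\circ Z_1$ and $Z_1\circ Z_2$. The third is controlled by a product of two factors $|Z_2|$. Lemma 5 gives $r=O(N^{-1})$.

Let $X^u=X[\xi+bKu]$ and $e=X^u-\hat X$. Then

$$
e=\tilde{\mathcal J}\big(f[X^u]-f[\hat X]+r\big).
$$

Hence $|e|\le(1-z)^{-1}\kappa K|r|=O(N^{-1})$. This proves the first part of Eq. (12).

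For the second part, let $\hat Z=Z_1+Z_2(\cdot,u)$. Expanding $f'[X^u]$ gives

$$
f'[X^u]\hat Z=V+W(\cdot,u)+r_1.
$$

The remainder is controlled by $\delta_1\circ Z_2$, $\delta_1\circ\delta_1\circ\hat Z$, $\delta_2\circ\hat Z$, and $e\circ\hat Z$. After expanding $\hat Z$, each term is bounded by a degree-three probe, by a product of the norms of two degree-two probes, or by $|e|\,|\hat Z|$. Thus $r_1=O(N^{-1})$.

The exact derivative $Z^u=X'[\xi+bKu](bK)$ solves $Z^u=bK+\tilde{\mathcal J}f'[X^u]Z^u$. Therefore

$$
Z^u-\hat Z=(I-\tilde{\mathcal J}f'[X^u])^{-1}\tilde{\mathcal J}r_1=O(N^{-1}).
$$

Since $V^u=f'[X^u]Z^u$, the proof is complete. $\square$

### 2. Decoupling (Property 2)

We iterate Eq. (B1), as in the cumulant expansions of Nourdin and Peccati [14]. For a probe $B$, write $\Lambda B=\{\gamma,B\}$. This operation raises the degree by one and reverses parity.

Let $H$ be a functional of $\gamma$ that is $O(1)$ together with its derivatives. It may depend on $J$ and on randomness independent of the reservoir drives. Regular functionals qualify, since $\gamma=O(1)$. Suppressing the time integral between $H'$ and $\Lambda B$, Eq. (B1) gives

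$$
\langle HB\rangle=\langle H\rangle\langle B\rangle+\langle H'\Lambda B\rangle, \tag{C1}
$$

$$
\langle H\tilde FB\rangle=\langle H\tilde F\rangle\langle B\rangle+\langle H'\tilde F\,\Lambda B\rangle+\langle H\{\mathcal F,B\}\rangle. \tag{C2}
$$

We apply these identities in six steps, using Lemma 5 for all sizes.

1. Let $B$ be an odd vector probe of degree two. Then $\langle B\rangle=0$ and $\Lambda B$ has degree three. Equation (C1) gives $\langle HB\rangle=O(N^{-1})$.

2. Let $B$ be an even vector probe of degree one. Step 1 applies to $\Lambda B$, so $\langle HB\rangle=\langle H\rangle\langle B\rangle+O(N^{-1})$.

3. The probe $\Lambda\Phi$ is even, has degree one, and has mean $\langle\gamma\Phi\rangle$. Equation (C1) and step 2 give $\langle H\Phi\rangle=\langle H'\rangle\langle\gamma\Phi\rangle+O(N^{-1})$.

4. The scalar probe $\Lambda\mathcal F$ is odd and has degree three. Thus $\langle H\tilde F\rangle=\langle H'\Lambda\mathcal F\rangle=O(N^{-1})$.

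5. Let $B$ be as in step 2. The first term of Eq. (C2) is $O(N^{-1})$ by step 4. The second contains two factors of order $N^{-1/2}$. The third contains a vector probe of degree three. Hence $\langle H\tilde FB\rangle=O(N^{-1})$.

6. For $B=\Phi$, the first term of Eq. (C2) vanishes. Step 5 bounds the second and step 1 bounds the third. Hence $\langle H\tilde F\Phi\rangle=O(N^{-1})$.

Now let $G=G_0+\sum H_1\tilde FH_2+\rho$ be local, with $\rho=O(N^{-1})$. Note that $V$ is even and $W$ is odd.

Steps 1–3 evaluate the contributions of $G_0$. The terms containing $\tilde F$ contribute $O(N^{-1})$, by steps 4–6 with $H=H_1H_2$ and by $\tilde FW=O(N^{-1})$. The products $\rho V$ and $\rho W$ are also $O(N^{-1})$. Although $|\Phi|$ is of order $\sqrt N$, Eq. (A2) gives

$$
|\langle\rho\Phi\rangle|=\sup_{|v|=1}\langle\rho\,v\cdot\Phi\rangle\le A\langle\rho^2\rangle^{1/2}=O(N^{-1}).
$$

This proves Eq. (13) with $\langle G_0\rangle$ and $\langle G_0'\rangle$ in place of their starred versions.

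It remains to replace the cavity field by a Gaussian one. Applying $Ka\,\cdot$ to step 3 gives

$$
\langle H\gamma(t)\rangle=\int\Gamma(t,s)\langle H'(ds)\rangle+O(N^{-1}). \tag{C3}
$$

Let $\gamma^\star$ be an independent Gaussian field of covariance $\Gamma$, for which Eq. (C3) is exact. Put $\gamma_\lambda=\sqrt\lambda\,\gamma+\sqrt{1-\lambda}\,\gamma^\star$. For regular $H$,

$$
\frac d{d\lambda}\langle H[\gamma_\lambda]\rangle
=\frac{\langle H'[\gamma_\lambda]\gamma\rangle}{2\sqrt\lambda}-\frac{\langle H'[\gamma_\lambda]\gamma^\star\rangle}{2\sqrt{1-\lambda}}
=\lambda^{-1/2}\,O(N^{-1}),
$$

because the two terms containing $\Gamma\langle H''\rangle$ cancel. Integration over $\lambda$ gives $\langle H\rangle=\langle H\rangle_\star+O(N^{-1})$.

We apply this to $G_0$ and $G_0'$. They multiply the vectors $\langle V\rangle$ and $\langle\gamma\Phi\rangle$, which are $O(1)$, the second by Eq. (A2). Equation (13) follows. $\square$

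## References

[1] H. Sompolinsky, A. Crisanti, and H. J. Sommers, Chaos in random neural networks, Phys. Rev. Lett. **61**, 259 (1988).

[2] Y. Hu and H. Sompolinsky, The spectrum of covariance matrices of randomly connected recurrent neuronal networks with linear dynamics, PLoS Comput. Biol. **18**, e1010327 (2022).

[3] X. Shen and Y. Hu, Covariance spectrum in nonlinear recurrent neural networks: A near-critical effective connection strength throughout chaos, arXiv:2508.05288.

[4] D. G. Clark, Linear equivalence of nonlinear recurrent neural networks, arXiv:2604.23489.

[5] D. G. Clark, L. F. Abbott, and A. Litwin-Kumar, Dimension of activity in random neural networks, Phys. Rev. Lett. **131**, 118401 (2023).

[6] A. Wakhloo (2026), as described in Sec. VIII of Ref. [4].

[7] M. Opper and O. Winther, Tractable approximations for probabilistic models: The adaptive TAP mean field approach, arXiv:cond-mat/0102274.

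[8] A. Georges, G. Kotliar, W. Krauth, and M. J. Rozenberg, Dynamical mean-field theory of strongly correlated fermion systems and the limit of infinite dimensions, Rev. Mod. Phys. **68**, 13 (1996).

[9] R. Latała, Some estimates of norms of random matrices, Proc. Amer. Math. Soc. **133**, 1273 (2005).

[10] B. Bravi, P. Sollich, and M. Opper, Extended Plefka expansion for stochastic dynamics, arXiv:1509.07066.

[11] A. El Alaoui and J. Gaitonde, Bounds on the covariance matrix of the Sherrington–Kirkpatrick model, arXiv:2212.02445.

[12] C. Brennecke, A. Schertzer, C. Xu, and H.-T. Yau, The two point function of the SK model without external field at high temperature, arXiv:2212.14476.

[13] J. A. Mingo and R. Speicher, Sharp bounds for sums associated to graphs of matrices, J. Funct. Anal. **262**, 2272 (2012).

[14] I. Nourdin and G. Peccati, *Normal Approximations with Malliavin Calculus* (Cambridge University Press, 2012).

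[15] G. Pisier, Probabilistic methods in the geometry of Banach spaces, Lecture Notes in Mathematics **1206**, 167 (1986).

[16] D. L. Burkholder, Sharp inequalities for martingales and stochastic integrals, Astérisque **157–158**, 75 (1988).
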